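# A Trichotomy for 2-Stage Stochastic Packing with Deferral and a Tractable Second Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a 2-stage stochastic packing problem with deferral, each user is either sent away in advance for a sure profit, or retained until a random instance of a packing problem is revealed. A $\rho$-approximation algorithm for the deterministic problem trivially yields a $(\rho+1)$-approximation algorithm for the stochastic one. Shmoys and Sozio avoided this loss for a family of scheduling problems. We ask for which packing problems the trivial guarantee can be beaten, and answer this for every problem whose deterministic version has a polynomial-time approximation scheme. A scenario may be any instance of the problem.

The answer depends on one experiment: deal the users of $K$ disjoint solutions at random into $K$ piles, and solve each pile. Suppose that, for some $K$, the expected total value of the piles always exceeds the average value of the original solutions by a fixed factor. Then the stochastic problem has a guarantee below 2. Otherwise, every guarantee below 2 is $\mathcal{NP}$-hard to achieve. Guarantees arbitrarily close to 1 are possible only if users never compete, unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

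For a problem that passes the test, we also convert any $\rho$-approximation algorithm, for constant $\rho$, into a stochastic one with guarantee below $\rho+1$. The algorithms extend to black box distributions, with a number of samples linear in the inflation factor.

## 1 Introduction

Suppose that the operator of a shared resource has $n$ prospective users. Today, any of them can be deferred to another provider for a known profit. Tomorrow, a random scenario reveals which users need service, how each could be served, and what each would pay. The operator then serves a feasible subset of those who were retained, and the goal is to maximize the expected total profit. Every packing problem has a *2-stage version* of this kind. If the deterministic problem has a $\rho$-approximation algorithm, then the 2-stage version has a *trivial algorithm* with guarantee $\rho+1$: retain everyone with probability $\rho/(\rho+1)$, and otherwise defer everyone. (Approximation algorithms run in polynomial time and may be randomized, in which case the guarantee concerns expected profit.)

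Shmoys and Sozio [17] introduced this model for scheduling jobs within time windows on one machine. Building on the algorithm of Bar-Noy, Bar-Yehuda, Freund, Naor, and Schieber [3], they obtained the deterministic guarantee of $2+\epsilon$, where the trivial algorithm gives $3+\epsilon$. Their proof depends on the workings of one primal-dual method. It leaves open what it is about a packing problem that allows an efficient algorithm to profit from knowing the distribution.

Approximation algorithms for 2-stage maximization go back to Dye, Stougie, and Tomasgard [10], and to Kong and Schaefer [15], who obtained a factor of 2 for a matching problem. For minimization, Gupta, Pál, Ravi, and Sinha [13] and Shmoys and Swamy [18] gave general sufficient conditions for extending a deterministic guarantee to two stages. Charikar, Chekuri, and Pál [6] showed how to pass from the *polynomial scenario model*, in which the distribution is listed, to the *black box model*, in which it can only be sampled.

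Matching upper and lower bounds for whole families of problems are known in neighboring settings. Barman, Fawzi, and Fermé [4] proved them for concave coverage under a cardinality constraint. Raghavendra [16] proved them, by reduction from Unique Games, for constraint satisfaction problems of bounded arity. In our setting, bounded arity corresponds to scenarios of bounded size. The closest relative of our criterion is the correlation gap of Agrawal, Ding, Saberi, and Ye [1], which Chekuri, Vondrák, and Zenklusen [7] connected to contention resolution. We shall see, however, that a bounded correlation gap is not necessary for beating the trivial algorithm.

We identify the exact condition. To each packing problem we attach its *shuffle gain* $g(K)\ge1$, the worst-case outcome of the experiment described in the abstract. We call the problem *recombinable* if $g(K)>1$ for some $K$. Assume that the deterministic problem has a polynomial-time approximation scheme (PTAS) and that $\mathcal{NP}\not\subseteq\mathcal{BPP}$. Our main result, Theorem 5, states that the infimum $\rho^*$ of the achievable 2-stage guarantees is

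- equal to 1 if the optimal value is always additive over the users;
- strictly between 1 and 2 for every other recombinable problem;
- equal to 2 for every problem that is not recombinable.

The theorem also determines $2-\rho^*$ up to a polynomial. Matroids, matchings, knapsack and fixed-interval scheduling fall in the middle case. Scheduling unit jobs with family setup times falls in the last.

The algorithm replaces the primal-dual method by $K$ calls to an arbitrary deterministic algorithm. These calls produce a price for each user, and we apply the deferring rule of [17] to these prices. The rule can do badly only if the calls keep finding valuable disjoint solutions. In that case, recombinability makes it profitable to retain a random sample of the users. The shuffle gain is supermultiplicative, so any gain can be amplified until it outweighs the loss of a $\rho$-approximate subroutine. We thereby beat $\rho+1$ for every constant $\rho$.

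For the converse, we turn any instance with shuffle gain close to 1 into a gadget for a reduction from a theorem of Chan [5]. We also exhibit a packing problem with a 2-approximation algorithm whose 2-stage version is hard to approximate within $3-\epsilon$. Thus the improvement of [17] does not follow from the deterministic guarantee alone.

As in the formulation of [17], the ways of serving a user may depend on the scenario, and our lower bounds use this freedom. We do not determine $\rho^*$ exactly in the middle case. For the particular problem of [17], our general upper bound is weaker than theirs.

## 2 Formulations: packing problems and the shuffle gain

An *instance* consists of a finite set of users, a finite set of *options* for each user, a rational profit $w(o)\ge0$ for each option $o$, and a family of *feasible* sets of options. A feasible set contains at most one option of each user, and its subsets are feasible. For a set $R$ of users, let $f(R)$ be the maximum profit of a feasible set that uses only options of users in $R$. The function $f$ is monotone and subadditive.

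A *packing problem* $\Pi$ is a class of instances that is closed under changing profits, and under renaming and deleting users. We assume that some instance has a nonempty feasible set. We call $\Pi$ *separable* if $f$ is additive for every instance.

In the 2-stage version of $\Pi$, we are given a set $N$ of users, deferral profits $p_j\ge0$, and a distribution over scenarios. A scenario $S$ is an instance of $\Pi$ on a subset of $N$. Its value function $f_S$ ignores absent users. We write $p(X)=\sum_{j\in X}p_j$, and likewise for other vectors. The optimal value is
$$\mathrm{OPT}=\max_{R\subseteq N}\ \bigl\{p(N\setminus R)+\mathbb E_S[f_S(R)]\bigr\}.$$
An algorithm chooses $R$, sees $S$, and then produces a feasible set for the users in $R$.

For a set $E$ of users of an instance, let $F_E(\beta)$ be the expected value of $f$ on a random subset of $E$ that contains each user independently with probability $\beta$.

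**Lemma 1.** *The function $F_E(\beta)$ is nondecreasing, and $F_E(\beta)/\beta$ is nonincreasing on $(0,1]$.*

*Proof.* The first claim follows from the monotonicity of $f$. For the second, let $\beta\le\beta'$. Sample at rate $\beta'$, fix an optimal solution for the sample, and sample again at rate $\beta/\beta'$. The surviving part of the solution is feasible, and in expectation it keeps a fraction $\beta/\beta'$ of the profit. ∎

The *shuffle gain* of $\Pi$ is
$$g(K)=\inf\ \frac{K\,F_E(1/K)}{\frac1K\sum_{i=1}^K f(E_i)},\qquad E=E_1\cup\dots\cup E_K. \tag{1}$$
The infimum is over all instances, and all pairwise disjoint (possibly empty) sets of users $E_1,\dots,E_K$ for which the denominator is positive. The numerator is the expected total value of the piles when $E$ is dealt at random into $K$ piles. By Lemma 1 it is at least $f(E)$, and so $g(K)\ge1$. We say that $\Pi$ is *recombinable* if $g(K)>1$ for some $K$.

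**Lemma 2.** *For all $K$ and $L$, we have $g(KL)\ge g(K)g(L)$. In particular, $g$ is either identically 1 or unbounded.*

*Proof.* Take disjoint sets $E_{ih}$, for $i\le L$ and $h\le K$, with union $E$. Sample $E$ at rate $1/K$, and let $X_i$ be the part of the sample in $\bigcup_hE_{ih}$. By (1),
$$\mathbb E[f(X_i)]\ge \frac{g(K)}{K^2}\sum_hf(E_{ih}).$$
Now sample $\bigcup_iX_i$ at rate $1/L$. The sets $X_i$ are disjoint, so conditional on them the expected value of the new sample is at least $g(L)L^{-2}\sum_if(X_i)$. Taking expectations gives
$$F_E\Bigl(\frac1{KL}\Bigr)\ge\frac{g(K)g(L)}{(KL)^2}\sum_{i,h}f(E_{ih}).\qquad∎$$

## 3 A general algorithm for the polynomial scenario model

Fix a $\rho$-approximation algorithm for $\Pi$, which we call the subroutine, and an integer $K$. We first assume that the subroutine is deterministic.

The analysis in [17] can be read as constructing, in each scenario, a vector $u$ such that $u(R)\le f(R)\le u(R)+u(N)$ for all $R$. Algorithm 1 constructs a weaker certificate for an arbitrary packing problem. Its price update is that of the greedy allocation algorithm of Dobzinski, Nisan, and Schapira [8], applied to $K$ identical bidders. When each user has one option, it repeatedly removes a good solution, as does the matroid sparsifier of Dughmi, Kalayci, and Patel [9].

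**Algorithm 1** Pricing procedure for one scenario

1. Set $\pi_j\leftarrow0$ for all $j\in N$.
2. For $i=1,\dots,K$:
   - give each option $o$ of each user $j$ the reduced profit $\max\{w(o)-\pi_j,0\}$;
   - run the subroutine on these profits, and let $T_i$ be its solution with the options of reduced profit 0 removed;
   - for each $o\in T_i$, raise the price $\pi_j$ of its user to $w(o)$.
3. Return $u=\pi/K$ and $T_1,\dots,T_K$.

**Lemma 3.** *The output of Algorithm 1 has the following properties.*

*(a) For every $R\subseteq N$, the restriction of some $T_i$ to $R$ has profit at least $u(R)$.*

*(b) For every $R\subseteq N$, we have $f(R)\le K\,u(R)+\rho\,u(N)$.*

*(c) $F_N(1/K)\ge g(K)\,u(N)/K$.*

*Proof.* Let $\pi$ denote the final prices, and let $E_i$ be the set of users whose price was last raised in round $i$. Each $j\in E_i$ has an option of profit $\pi_j$ in $T_i$. Hence the restrictions of $T_1,\dots,T_K$ to $R$ have total profit at least $\pi(R)$, which proves (a).

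The sets $E_i$ are disjoint, and $\sum_if(E_i)\ge\pi(N)=Ku(N)$. Together with (1) and the monotonicity of $f$, this proves (c).

For (b), let $T$ attain $f(R)$, and let $z$ be its reduced profit under the final prices. Then $f(R)\le\pi(R)+z$. Prices never fall, so $T$ has reduced profit at least $z$ in every round. In round $i$, the sum of the prices grows by the reduced profit of $T_i$, which is at least $z/\rho$. Summing over the rounds gives $z\le\rho\,\pi(N)/K=\rho\,u(N)$. ∎

Let $u_S$ be the vector computed in scenario $S$, and let $\bar u=\mathbb E_S[u_S]$. Suppose that $g$ is a rational constant with $\rho<g\le g(K)$, and define
$$D=K(g+\rho^2)-\rho^2,\qquad y_0=\rho\Bigl(1-\frac gD\Bigr),\qquad y_1=\frac{Kg}D,\qquad y_2=\frac{K\rho^2}D.$$
Since $D\ge g$, these numbers are nonnegative.

**Algorithm 2** The 2-stage algorithm

Follow strategy $i$ with probability $y_i/(y_0+y_1+y_2)$.

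- *Strategy 0.* Retain everyone. In stage II, run the subroutine.
- *Strategy 1.* Retain user $j$ if $\bar u_j>p_j$. In stage II, run Algorithm 1 on the whole scenario, and use the best restriction of a set $T_i$ to the retained users.
- *Strategy 2.* Retain each user independently with probability $1/K$. In stage II, run the subroutine on the retained users.

**Theorem 1.** *Suppose that $\Pi$ has a $\rho$-approximation algorithm, and that the constants $K$ and $g$ satisfy $\rho<g\le g(K)$. In the polynomial scenario model, Algorithm 2 has performance guarantee*
$$\rho+1-\frac{\rho\,(g-\rho)}{K\,(g+\rho^2)}. \tag{2}$$
*If $\Pi$ is recombinable, then such $K$ and $g$ exist for every constant $\rho$.*

*Proof.* Let $O$ be an optimal set of retained users. Put $P=p(N\setminus O)$, $W=\mathbb E_S[f_S(O)]$ and $A=\bar u(N)$, so that $\mathrm{OPT}=P+W$. Let $V_i$ be the expected profit of strategy $i$. Clearly
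$$V_0\ge W/\rho. \tag{3}$$
By parts (a) and (b) of Lemma 3,
$$V_1\ \ge\ \sum_{j\in N}\max\{p_j,\bar u_j\}\ \ge\ P+\bar u(O)\ \ge\ P+\frac{W-\rho A}K. \tag{4}$$
By part (c),
$$V_2\ge\Bigl(1-\frac1K\Bigr)P+\frac{gA}{\rho K}. \tag{5}$$
Multiply (3), (4) and (5) by $y_0$, $y_1$ and $y_2$, respectively, and add them. The coefficients of $P$, $W$ and $A$ are
$$\frac{Kg+(K-1)\rho^2}D=1,\qquad 1-\frac gD+\frac gD=1,\qquad -\frac{\rho g}D+\frac{\rho g}D=0.$$
Thus $\sum_iy_iV_i\ge\mathrm{OPT}$, and the performance guarantee is
$$y_0+y_1+y_2=\rho+1-\frac{\rho(g-\rho)}D,$$
which is at most (2). The last assertion follows from Lemma 2. ∎

A randomized subroutine can also be used. For each scenario, fix the random choices of Algorithm 1 in advance. Parts (a) and (c) of Lemma 3 hold for every outcome. Part (b) holds in expectation for each fixed $R$, which is all that (4) requires.

## 4 Extension to the black box model

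As in [17], we assume an inflation factor $\lambda$: in every scenario, each option of user $j$ has profit at most $\lambda p_j$. Only strategy 1 uses the distribution. We now draw $s=\lceil\lambda/\epsilon^2\rceil$ independent scenarios, let $\hat u$ be the average of their vectors $u_S$, and retain $j$ if $\hat u_j>p_j$. Any random choices of Algorithm 1 are treated as part of the scenario.

**Theorem 2.** *Under the assumptions of Theorem 1, and for any $\epsilon\in(0,1)$, the modified algorithm achieves $1/(1-\epsilon)$ times the guarantee (2) in the black box model with inflation factor $\lambda$.*

*Proof.* Let $m_j=\max\{p_j,\bar u_j\}$. The $j$th coordinate of $u_S$ lies in $[0,\lambda p_j]$, so its variance is at most $\lambda p_j\bar u_j\le\lambda m_j^2$. Hence $\mathbb E|\hat u_j-\bar u_j|\le\epsilon m_j$.

The actual scenario is independent of the samples. By Lemma 3(a), we may therefore credit user $j$ with $p_j$ if it is deferred and with $\bar u_j$ if it is retained. This credit falls short of $m_j$ only if $p_j$ lies between $\hat u_j$ and $\bar u_j$. The shortfall is then $|p_j-\bar u_j|\le|\hat u_j-\bar u_j|$.

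It follows that $V_1\ge(1-\epsilon)\sum_jm_j$. The proof of Theorem 1 now gives $\sum_iy_iV_i\ge(1-\epsilon)\mathrm{OPT}$. ∎

## 5 $\mathcal{NP}$-hardness of approximation results

All of the results in this section hold in the polynomial scenario model. Let $q\ge5$ be a prime, and put
$$k=q^2,\qquad K=q^3,\qquad \delta_q=2\sqrt{\ln(2K)/k}.$$
Note that $\delta_q>4/q$, and that $\delta_q\to0$ as $q$ grows. Let $C\subseteq\mathbb F_q^k$ consist of the value tables of the $K$ affine functions on $\mathbb F_q^2$. Then $C$ is a subgroup, and any two coordinates of a random member of $C$ are uniform and independent.

A *$C$-system* is an explicitly given distribution over constraints $(v,b)$. Here $v=(v_1,\dots,v_k)$ contains one variable from each of $k$ disjoint sets, and $b\in\mathbb F_q^k$. An assignment $\sigma$ of values in $\mathbb F_q$ satisfies $(v,b)$ if there is a $c\in C$ with $\sigma(v_t)=b_t+c_t$ for all $t$. We use the following special case of Chan's theorem on pairwise independent subgroups.

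**Lemma 4 (Chan [5]).** *For every $\epsilon>0$, it is $\mathcal{NP}$-hard to distinguish $C$-systems in which some assignment satisfies a random constraint with probability at least $1-\epsilon$ from those in which every assignment does so with probability at most $K/q^k+\epsilon$.*

We take $\epsilon=K/q^k\le1/q$, and refer to the two cases as *yes* and *no*.

Suppose that each variable $v$ is given a function $x_v:\mathbb F_q\to[0,1]$, with mean $\bar x_v$. For a constraint $(v,b)$, define
$$\theta_c=\frac1k\sum_{t=1}^kx_{v_t}(b_t+c_t),\qquad\theta=\max_{c\in C}\theta_c.$$
Let $\nu(v)$ be the probability that a uniformly random position of a random constraint holds the variable $v$, and let $\beta=\sum_v\nu(v)\bar x_v$.

In the yes case, the indicator functions of a good assignment have $\beta=1/q$, and yet $\theta=1$ for almost every constraint. We show that, in the no case, taking the maximum over $C$ gains almost nothing.

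**Lemma 5.** *In the no case, $\mathbb E[\theta]\le\beta+\delta_q$ for every choice of the functions $x_v$.*

*Proof.* Let $h_v=x_v-\bar x_v$ and $\tau=\delta_q/2$. Since $q\ge5$, we have $\tau\le1/2$. Independently for each variable $v$, assign it the value $a$ with probability $(1+\tau h_v(a))/q$. These probabilities sum to 1 because $h_v$ has mean zero. The variables of a constraint are distinct, so the bound in the no case gives
$$\mathbb E_{(v,b)}\sum_{c\in C}\prod_{t=1}^k\bigl(1+\tau h_{v_t}(b_t+c_t)\bigr)\le2K. \tag{6}$$
Let $H=\max_c\frac1k\sum_th_{v_t}(b_t+c_t)$. Keep only the term of (6) that attains this maximum, and use $1+z\ge e^{z-z^2}$ for $|z|\le1/2$. This yields $\mathbb E[e^{\tau kH-\tau^2k}]\le2K$. By Jensen's inequality,
$$\mathbb E[H]\le\frac{\ln(2K)}{\tau k}+\tau=\delta_q.$$
Finally, $\theta=H+\frac1k\sum_t\bar x_{v_t}$, and the second term has expectation $\beta$. ∎

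We now combine this with an instance of small shuffle gain. Its $K$ disjoint sets will be staffed by randomly chosen users. In the yes case, retaining a small fraction of the users preserves one whole set. In the no case, no choice does much better than uniform sampling.

**Theorem 3.** *For every packing problem $\Pi$ and every prime $q\ge5$, it is $\mathcal{NP}$-hard to approximate the 2-stage version of $\Pi$ within any factor less than $2(1-2\delta_q)/g(q^3)$. In particular, if $\Pi$ is not recombinable, then every constant factor less than 2 is $\mathcal{NP}$-hard.*

*Proof.* Fix an instance of $\Pi$ and disjoint sets $E_c$, indexed by $c\in C$, whose ratio $G$ in (1) is at most $(1+1/q)g(K)$. Delete all users outside their union $E$. Let $\mu=\frac1K\sum_cf(E_c)$, so that $KF_E(1/K)=G\mu$. By Lemma 1, for all $z\in[0,1]$,
$$F_E(z)\le G\mu\max\{z,1/K\}\le G\mu\,(z+1/K). \tag{7}$$
We call the members of $E$ *roles*, and set $M=q|E|^2$. These objects do not depend on the $C$-system.

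Given a $C$-system, create a user $(v,a,s)$ for each variable $v$, each $a\in\mathbb F_q$, and each $s\in\{1,\dots,M\}$. Its deferral profit is $\mu\,\nu(v)/(qM)$, so the deferral profits sum to $\mu$. A scenario is generated as follows.

1. Draw a constraint $(v,b)$ and a uniform shift $d\in C$.
2. Independently for each $c\in C$ and each role $e\in E_c$, draw uniform $t\in\{1,\dots,k\}$ and $s\in\{1,\dots,M\}$. Assign the role $e$ to the user $(v_t,\ b_t+c_t+d_t,\ s)$.
3. If the $|E|$ values of $s$ are distinct, the scenario is the fixed instance with its roles renamed in this way. Otherwise it has no users.

There are a constant number of scenarios per constraint, so the construction takes polynomial time. The values of $s$ are distinct with probability at least $1-1/q$, independently of the constraint and the shift.

In the yes case, let $\sigma$ be a good assignment, and retain all users of the form $(v,\sigma(v),s)$. The first stage earns $(1-1/q)\mu$. If the constraint is satisfied through the word $c^*$, then every role in $E_{c^*-d}$ goes to a retained user. The index $c^*-d$ is uniform in $C$, so this set has expected value $\mu$. Hence
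$$\mathrm{OPT}\ge(1-1/q)\mu+(1-1/q)^2\mu\ge(2-3/q)\mu. \tag{8}$$

In the no case, consider any retained set $R$. Let $x_v(a)$ be the fraction of the users $(v,a,s)$ that belong to $R$. The first stage earns $(1-\beta)\mu$. Given the constraint and the shift, the roles go to retained users independently, and a role in $E_c$ does so with probability $\theta_{c+d}\le\theta$. Step 3 can only lower the profit. The conditional expected second-stage profit is therefore at most $F_E(\theta)$. By (7), Lemma 5, and $G\ge1$, the total profit is at most
$$(1-\beta)\mu+G\mu\,(\beta+\delta_q+1/K)\le G\mu\,(1+\delta_q+1/K). \tag{9}$$

The ratio of (8) to (9) is at least
$$\frac2{g(K)}\Bigl(1-\frac3{2q}-\frac1q-\delta_q-\frac1K\Bigr)\ge\frac{2(1-2\delta_q)}{g(K)}.$$
For the last assertion, let $q$ grow. ∎

The same lemma shows that Theorem 1 needs its hypothesis on the shuffle gain for larger values of $\rho$ as well.

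**Theorem 4.** *For every prime $r$, there is a packing problem that has an $r$-approximation algorithm, and whose 2-stage version is $\mathcal{NP}$-hard to approximate within any constant factor less than $r+1$.*

*Proof.* Each option carries a color and a linear equation over $\mathbb F_r$ with nonzero left-hand side. A user has at most one option of each color. A set of options is feasible if they share a color and their equations have a common solution. For each color, the method of conditional expectations satisfies a fraction $1/r$ of the profit. Taking the best color gives an $r$-approximation algorithm.

Håstad [14] proved that, for every $\epsilon>0$, it is $\mathcal{NP}$-hard to distinguish lists of such equations in which a fraction $1-\epsilon$ can be satisfied from those in which at most a fraction $1/r+\epsilon$ can be. Apply his reduction, with $\epsilon=1/q$, and the reduction of Lemma 4 to the same SAT formula. Index the resulting equations by $\mathbb Z_m$.

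Create users $(v,a,s)$, for $s\in\mathbb Z_m$, with deferral profits $\nu(v)/(rqm)$. A scenario consists of a random constraint $(v,b)$ and independent uniform shifts $z_1,\dots,z_k\in\mathbb Z_m$. For every $c\in C$, $t\le k$ and $i\in\mathbb Z_m$, the user $(v_t,b_t+c_t,i+z_t)$ receives an option with color $c$, equation $i$, and profit $1/(km)$. Since $k$ is constant, there are polynomially many scenarios.

In the yes case, retaining the users $(v,\sigma(v),s)$ earns at least $(1-1/q)/r+(1-1/q)^2$.

In the no case, fix a retained set and define $x_v(a)$ as before. Let $Y_{ci}$ be the fraction of the $k$ options with color $c$ and equation $i$ whose users are retained. The second-stage profit is at most
$$\Bigl(\frac1r+\frac1q\Bigr)\theta+\frac1m\sum_i\max_{c}\,(Y_{ci}-\theta_c)^+.$$
Given the constraint, $Y_{ci}$ is an average of $k$ independent 0-1 variables and has mean $\theta_c$. By Hoeffding's lemma and the standard bound for a maximum of sub-Gaussian variables, each maximum above has expectation at most $\sqrt{\ln(K+1)/(2k)}\le\delta_q$. By Lemma 5, the total profit is at most
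$$\frac{1-\beta}r+\Bigl(\frac1r+\frac1q\Bigr)(\beta+\delta_q)+\delta_q\le\frac1r+\frac1q+2\delta_q.$$
The ratio between the two cases tends to $r+1$ as $q$ grows. ∎

Finally, any competition between users rules out an approximation scheme.

**Lemma 6.** *If $\Pi$ is not separable, then its 2-stage version is $\mathcal{NP}$-hard to approximate within some constant factor greater than 1.*

*Proof.* Take an instance whose function $f$ is not additive. A subadditive supermodular function with $f(\emptyset)=0$ is additive, so $f$ is not supermodular. Thus there are a set $B$ and users $i,j\notin B$ with
$$\Delta=f(B+i)+f(B+j)-f(B+i+j)-f(B)>0.$$
Let $a=\frac12\bigl(f(B+i)+f(B+j)\bigr)-f(B)$. By monotonicity, $a\ge\Delta$.

We reduce from maximum independent set in cubic graphs, which is APX-hard [2]. Let the graph have $n$ vertices and $m=3n/2$ edges. Each vertex is a user with deferral profit $(3a-\Delta)/m$. The members of $B$ are further users with deferral profit 0, and we may assume that they are retained. A scenario picks a uniformly random ordered edge, and consists of $B$ together with the two endpoints in the roles of $i$ and $j$.

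Retaining a vertex set $R$ that spans $e(R)$ edges earns
$$f(B)+\frac{n(3a-\Delta)}m+\frac\Delta m\bigl(|R|-e(R)\bigr).$$
The first two terms are constants. The maximum of $|R|-e(R)$ is the independence number, which is at least $n/4$, and any $R$ yields an independent set of size at least $|R|-e(R)$. A $(1+\epsilon)$-approximate solution therefore gives a $(1+O(\epsilon))$-approximate independent set. ∎

## 6 The classification and some examples

Let $\rho^*$ be the infimum of the performance guarantees achievable for the 2-stage version of $\Pi$ in the polynomial scenario model. Define
$$\gamma=\sup_K\ \frac{g(K)-1}{K\,(g(K)+1)},$$
which is positive exactly when $\Pi$ is recombinable.

**Theorem 5.** *Let $\Pi$ be a packing problem that has a PTAS, and assume that $\mathcal{NP}\not\subseteq\mathcal{BPP}$.*

*(i) If $\Pi$ is separable, then $\rho^*=1$.*

*(ii) If $\Pi$ is recombinable but not separable, then $1<\rho^*<2$.*

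*(iii) If $\Pi$ is not recombinable, then $\rho^*=2$.*

*Moreover, there is an absolute constant $c_0$ such that*
$$\gamma\ \le\ 2-\rho^*\ \le\ c_0\,\gamma^{1/5}. \tag{10}$$

*Proof.* The trivial algorithm shows that $\rho^*\le2$. For each $K$ with $g(K)>1$, apply Theorem 1 with $\rho\to1$ and $g\to g(K)$. This gives $\rho^*\le2-\gamma$.

A randomized algorithm can be repeated and its best solution kept. Under our assumption, the results of Section 5 therefore bound $\rho^*$ from below. Since $g(K)\ge1$,
$$1-\frac1{g(K)}\le\frac{2(g(K)-1)}{g(K)+1}\le2K\gamma.$$
Theorem 3 now gives $2-\rho^*\le4\delta_q+4q^3\gamma$ for every prime $q\ge5$. If $\gamma=0$, let $q$ grow. If $0<\gamma\le5^{-4}$, choose a prime $q$ between $\gamma^{-1/4}$ and $2\gamma^{-1/4}$. The bound becomes $O(\gamma^{1/4}\sqrt{\log(1/\gamma)})=O(\gamma^{1/5})$. For larger $\gamma$, the upper bound in (10) is trivial once $c_0$ is large enough.

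Parts (ii) and (iii) follow from (10) and Lemma 6. For (i), approximate each $f_S(\{j\})$ by the PTAS, retain $j$ if the resulting expectation exceeds $p_j$, and run the PTAS in stage II. ∎

We close by locating some problems in this classification.

**Problems with contention resolution.** Take optimal solutions for disjoint sets $E_1,\dots,E_K$. The average of their incidence vectors lies in the convex hull of the feasible sets, and has value $1/K$ on its support. A $c$-balanced contention resolution scheme [7] selects a feasible subset of the sampled options, keeping each with conditional probability at least $c$. Hence $g(K)\ge cK$.

Such schemes exist, with constant $c$, for matroids, matchings, knapsack, and unsplittable flow on a path under the no-bottleneck assumption [7]. Each of these problems has a PTAS (for the last, see [12]), and so each falls in case (ii).

**Interval scheduling.** Suppose that the options are half-open time intervals on one or more machines. In a union of $K$ schedules, the starting point of an interval lies in at most $K-1$ other intervals on its machine. Following a standard rule (see [11]), keep a sampled interval if none of these others is sampled. The kept intervals form a schedule, so
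$$g(K)\ge K(1-1/K)^{K-1}\ge K/e.$$
Thus the problem of [17] is recombinable. With one interval per user it is solvable exactly, and falls in case (ii).

**Setup times.** Suppose that, for all $K$ and $M$, some instance has $K$ groups of $M$ users such that each group can be served but no feasible set meets two groups. Use unit profits. The sampled group sizes have mean $M/K$ and total variance at most $M$, so $F_E(1/K)\le M/K+\sqrt M$. Letting $M$ grow gives $g(K)=1$.

This occurs when unit-length jobs have family setup times and a common deadline: take setup time $M$ and deadline $2M$. It also occurs for independent sets in cographs. Both problems are solvable exactly by dynamic programming, and both fall in case (iii).

The last two examples show that neither contention resolution nor the presence of such exclusive groups describes the boundary.

**Economies of scale.** Suppose that serving $m$ users of one family takes time $\lceil\sqrt m\rceil$, and that the total time may not exceed a deadline $D$. Dynamic programming solves this problem exactly. We claim that
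$$\frac K{4\sqrt K+3}\le g(K)\le\sqrt K.$$

For the lower bound, split $K$ disjoint solutions into single-family batches, of total time at most $KD$. Sample at rate $1/K$, and condition on a user $j$ being sampled. The batch of $j$ takes time at most $D$. Any other batch, of original size $m$, takes expected time at most $2\sqrt{m/K}$. The expected total time is thus at most $(2\sqrt K+1)D$.

First-fit packs the sampled batches into an expected number of at most $4\sqrt K+3$ bins of size $D$. Each bin is feasible, since $\lceil\sqrt m\rceil$ is subadditive. By Jensen's inequality, a random bin contains $j$ with probability at least $1/(4\sqrt K+3)$. This proves the lower bound.

For the upper bound, take $K$ families of $D^2$ users with unit profits. A feasible set with $m_i$ users of family $i$ has size at most $D\sqrt{\max_im_i}$. Hence $F_E(1/K)\le D\sqrt{D^2/K+D}$, and we let $D$ grow. This problem therefore falls in case (ii), although it has no contention resolution scheme of constant balance.

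**Time-frequency rectangles.** Suppose that each user requests a product of two half-open dyadic intervals, and that the served rectangles must be disjoint. Inside a dyadic box, a rectangle of full width meets every rectangle of full height. So any feasible set of two or more rectangles can be split along one of the midlines of the box, and dynamic programming solves the problem exactly.

Let $M$ be a large power of 2. For $i=0,\dots,K-1$, tile the unit square with rectangles of dimensions $M^{-i}\times M^{-(K-1-i)}$. Give all of them unit profit, and sample them at rate $1/K$. Consider an $M$-adic box whose area is that of $M^\ell$ rectangles, and let $Z_\ell$ be the optimal value of the sample inside it, divided by $M^\ell$. Then $Z_\ell\in[0,1]$ and $\mathbb E[Z_0]=1/K$.

For $\ell\ge1$, a feasible set in the box respects either its $M$ vertical strips or its $M$ horizontal strips. Thus $Z_\ell$ is the larger of two averages, each of $M$ independent copies of $Z_{\ell-1}$. Each average has standard deviation at most $1/(2\sqrt M)$, and so
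$$\mathbb E[Z_\ell]\le\mathbb E[Z_{\ell-1}]+1/\sqrt M.$$
Applying (1) to the $K$ tilings gives $g(K)\le K\,\mathbb E[Z_{K-1}]\le1+K^2/\sqrt M$, whence $g(K)=1$. Fixed requests for time alone therefore admit a guarantee below 2, whereas for dyadic requests for both time and frequency the trivial algorithm is the best possible.
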